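# Distribution-Free Divide and Conquer Regression with Bounded Messages: How Many Blocks Can One Round Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divide and conquer method splits $N$ observations into $m$ blocks of size $n$ and merges one message from each block. Known restrictions on $m$ concern particular algorithms, while known minimax rates under a communication budget assume a uniform design or white noise. We study $r$-smooth regression on $[0,1]^d$ with an arbitrary unknown design and messages of a fixed number of bits. Put $\alpha=r/d$. Up to logarithmic factors, $O(\log\log N)$ rounds attain the known-design rate $m^{-2\alpha}+N^{-\alpha/(\alpha+1)}$, and one round does so when $r\le d$. When $r>d$, the one-round minimax rate contains the further term $m^{-1/2}n^{-\min\{\alpha-1/2,\,1\}}$. The upper bound holds in all dimensions and the matching lower bound for $d\ge10$. In that range a one-round method can be optimal if and only if $m$ is at most $N^{\min\{(2r+d)/(2r+2d),\,2d/(r+d)\}}$. For large $r$, interaction improves the exponent in every dimension $d\ge2$. The same one-round rate is minimax under block-level local privacy, in all dimensions.

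**KEY WORDS:** Divide and Conquer, Distribution-Free Regression, Communication Constraints, Interaction, User-Level Privacy

## 1 Introduction

Data are often kept in separate blocks because of their size, their location or their confidentiality. Divide and conquer handles this in one round: every block computes a message without seeing the others, and a central machine merges the messages. The basic statistical question is how many blocks such a scheme can tolerate.

For the average mixture (AVM) of local estimates, this question has been studied one algorithm at a time (Zhang et al., 2015; Lin et al., 2017; Shang and Cheng, 2017). Chang, Lin and Wang (2016) treated local average regression in the distribution-free setting of Györfi et al. (2002), with smoothness $r\le1$. They observed that plain AVM requires a restriction on $m$, and removed it by averaging only the blocks that have data near the test point. This leaves open whether a restriction on $m$ is always the defect of a particular algorithm, or can be forced by the one-round architecture itself.

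To pose the question for all algorithms one must limit the messages, since otherwise every block forwards its data. Minimax rates under bit budgets are known for white noise (Zhu and Lafferty, 2018; Cai and Wei, 2022), for density estimation (Barnes et al., 2020; Acharya et al., 2024), and for regression with uniform design (Szabó and van Zanten, 2020; Zaman and Szabó, 2022). The closest work is Yuan et al. (2025). It covers all $m$, $n$ and budgets up to logarithms, for the uniform design on $[0,1]$ and interactive protocols. None of these results says what an unknown design costs.

Our first aim is to find the distribution-free minimax rate of one round with bounded messages, for all $m$ and $n$. With pooled data, no design gives a worse exponent than the uniform one. We show that this remains true in one round if $r\le d$, and that it fails if $r>d\ge5$. For $d\ge10$ we find the rate for every $r$, and with it the restriction on $m$ that no algorithm can remove. The optimal method is a matrix version of the qualification step of Chang et al.

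Our second aim is to locate the cause of this restriction. A few rounds of interaction remove it, with the same number of bits. Replacing the bit budget by privacy of each block leaves it in place, in every dimension.

Interaction is known to help in high-dimensional learning (Dagan and Feldman, 2020), in private estimation of a quadratic functional (Butucea et al., 2023), and by a logarithmic factor in two-party density estimation (Liu, 2021). It does not improve the rate of scalar one-bit mean estimation (Lau and Scarlett, 2026). Here it changes the exponent of ordinary nonparametric regression in fixed dimension.

Section 2 gives the one-round rate. Section 3 treats interaction and privacy. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Divide and Conquer with Bounded Messages

### 2.1 Protocols

Let $D_1,\dots,D_m$ be independent blocks, each holding $n$ independent observations from a law $\rho$ on $[0,1]^d\times[-1,1]$, and let $N=mn\ge 3$. Write $f_\rho(x)=\mathbf E\{Y\mid X=x\}$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. For $r,c_0>0$, let $\mathcal F^{c_0,r}$ be the ball of radius $c_0$ in the Hölder space of order $r$ on $\mathbb R^d$. We assume $f_\rho\in\mathcal F^{c_0,r}$ and nothing about $\rho_X$. Throughout, $\alpha=r/d$.

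In an *$R$-round protocol* the blocks are split in advance into $R$ groups. Each block sends a single message of $b$ bits, where $b\ge1$ is fixed. The message may depend on the block, on public and private randomness, and on the messages of earlier groups. The estimate $\hat f$ is any function of the messages and the public randomness. Thus $R=1$ is divide and conquer, and $R=m$ is sequential interaction. Define
$$\mathcal E_R(m,n)=\inf_{R\text{-round protocols}}\ \sup_{\rho:\,f_\rho\in\mathcal F^{c_0,r}}\mathbf E\|\hat f-f_\rho\|_\rho^2 .$$

Put $L=\log N$. We write $A\lesssim B$ for $A\le CB$ and $A\lessapprox B$ for $A\le CL^CB$. Constants depend only on fixed parameters such as $r,d,c_0,b$. The corresponding two-sided relations are $\asymp$ and $\approx$.

### 2.2 The Baseline Learning Rate

Define
$$\Phi(m,n)=m^{-2\alpha}+(mn)^{-\alpha/(\alpha+1)},\qquad 
\Psi(m,n)=\begin{cases}0,&\alpha\le1,\\ m^{-1/2}n^{1/2-\alpha},&1<\alpha\le3/2,\\ m^{-1/2}n^{-1},&\alpha>3/2.\end{cases}$$

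**Theorem 1.** *For every $R$, $\mathcal E_R(m,n)\gtrsim\Phi(m,n)$. This holds even if $\rho_X$ is known to be uniform.*

Theorem 1 is essentially known and serves as our baseline. For $d=1$, $\Phi$ is the rate of Yuan et al. (2025) at a fixed budget. The term $\Psi$ will be the price of not knowing the design.

### 2.3 Corrected AVM

For $\alpha\le1$ it suffices to average Fourier moments of the blocks. For $\alpha>1$ the optimal method must also use what each block knows about the geometry of its own inputs.

Partition $[0,1]^d$ into $\nu$ congruent cubes. On a cube $Q$, rescaled to $[0,1]^d$, list the monomials of degree less than $r$, followed by the sines and cosines of period 3 in order of frequency. Call the first $J$ of these functions $\phi_1,\dots,\phi_J$, and extend them by zero outside $Q$. The feature vector $x\in\mathbb R^J$ of an input $X$, and the parameter set, are
$$x_i=\frac{\phi_i(X)}{(i\sum_{l\le J}1/l)^{1/2}},\qquad \Theta=\Big\{\beta:\sum_{i\le J}i^{2\alpha-1}\beta_i^2\le CL^2\Big\}.$$
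Thus $|x|\le1$ and $|x_i|\le i^{-1/2}$. Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$.

> **Algorithm 1: Corrected AVM**
>
> **Division.** Assign $M=\lfloor m/\nu\rfloor$ blocks to each cube $Q$.
>
> **Local processing.** A block assigned to $Q$, with features $x^{(l)}$ and responses $Y_l$, forms $G=\sum_lx^{(l)}x^{(l)\top}$. For $t\in\mathcal T$ it computes
> $$S_t=(G+tI)^{-1}G,\qquad z_t=(G+tI)^{-1}\sum_lY_lx^{(l)}.$$
>
> **Transmission.** The block sends one bit about one linear functional of these statistics, on a schedule fixed in advance (Section 4.2). The centre decodes estimates $\hat S_t,\hat z_t$ of $\mathbf ES_t,\mathbf Ez_t$.
>
> **Synthesization.** Let $\hat\beta$ minimize over $\Theta$
> $$\sum_{t\in\mathcal T}t\,|\hat S_t\beta-\hat z_t|^2+\langle\beta,\hat S_1\beta-2\hat z_1\rangle .\tag{2.1}$$
> On $Q$, output $\langle x,\hat\beta\rangle$ clipped to $[-1,1]$.

The vector $z_t$ is a local ridge estimate, and plain AVM would return its average. Algorithm 1 also averages the shrinkage matrices $S_t$ and then undoes the shrinkage. With a single constant feature, $S_1=n_Q/(n_Q+1)$, where $n_Q$ counts the inputs of the block in $Q$. Dividing by the average of this quantity is a smooth form of the qualification step of Chang et al. A different correction, applied within each block, was studied by Guo et al. (2017).

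**Theorem 2.** *For all $r>0$, $d\ge1$, $m$ and $n$, with one bit per block,*
$$\mathcal E_1(m,n)\lessapprox\Phi(m,n)+\Psi(m,n).$$

### 2.4 The Essential Restriction on $m$

Our main result is that no one-round method avoids $\Psi$.

**Theorem 3.** *(i) If $d\ge10$, then for all $r>0$, $m$ and $n$,*
$$\mathcal E_1(m,n)\approx\Phi(m,n)+\Psi(m,n).$$
*(ii) If $d\ge2$, then $\mathcal E_1(m,n)\gtrapprox n^{-1}m^{-4/(4+p)}$ for every fixed $p\in(0,4]$ with $p<d-1$.*

For $\alpha>1$, the inequality $\Psi\le N^{-\alpha/(\alpha+1)}$ is equivalent to
$$m\le N^{\kappa},\qquad \kappa=\min\Big\{\frac{2r+d}{2r+2d},\ \frac{2d}{r+d}\Big\}.\tag{2.2}$$
Moreover $\Phi\asymp N^{-\alpha/(\alpha+1)}$ when $m\ge N^\kappa$. Hence, for $r>d\ge10$, one round attains the baseline up to $N^\kappa$ blocks, and loses a power of $N$ if $m\ge N^{\kappa'}$ with $\kappa'>\kappa$. Familiar restrictions such as $m\lesssim N^{2r/(2r+d)}$ relax as $r$ grows. In contrast, $\kappa\to0$ as $r\to\infty$.

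Part (ii) covers lower dimensions in three ways.

- For $d\ge6$, it gives the rate in (i) whenever $r\ge3d/2$ or $n$ is bounded.
- For $d\ge5$, one round attains the baseline for all $m$ if and only if $r\le d$.
- For $2\le d\le4$ and bounded $n$, one round loses a power of $N$ whenever $r>4d/(d-1)$.

The hard designs lie close to an unknown smooth hypersurface, and $f_\rho$ is essentially a multiple of the signed height above it. A bounded message composed without knowledge of the surface says very little about this height, even if the centre is told the surface afterwards.

The budget enters our lower bounds through a factor of at most $2^b$ multiplying $m$. All exponents therefore persist when $b=o(\log N)$.

## 3 Two Variants

### 3.1 Divide and Conquer with Feedback

If the centre can reply, it can tell the blocks what it has learned about the design.

> **Algorithm 2: AVM with feedback**
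>
> **Division.** Partition $[0,1]^d$ into $\nu$ cubes, and assign fresh blocks to each cube in each round. On a cube, let $x$ be the vector of monomials of degree less than $r$, scaled so that $|x|\le1$. Start with $B=2I$ and $\lambda=1$, and fix an accuracy $\eta$.
>
> **Whitening** ($\lceil\log_2L\rceil$ rounds). Broadcast $B$ and estimate $B^{-1/2}(\mathbf Exx^\top)B^{-1/2}$. Let $\hat\Sigma$ be the resulting symmetric estimate of $\mathbf Exx^\top$. Replace $\lambda$ by $6\eta\sqrt\lambda$, and then $B$ by $2\hat\Sigma+2\lambda I$.
>
> **Synthesization** (one round). Estimate $B^{-1/2}\mathbf Exx^\top$ and $B^{-1/2}\mathbf ExY$. Choose $|\hat\beta|\le C$ to minimize the estimated norm of $B^{-1/2}\mathbf E\{x(\langle x,\beta\rangle-Y)\}$. Output $\langle x,\hat\beta\rangle$ clipped to $[-1,1]$.

**Theorem 4.** *For all $r>0$, $d\ge1$, $m$ and $n$, and every $R\ge\lceil\log_2\log N\rceil+1$, we have $\mathcal E_R(m,n)\approx\Phi(m,n)$.*

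So (2.2) is caused by the absence of feedback. For example, if $n=1$, $d\ge6$ and $r=3d$, then the minimax rate is $N^{-1/2}$ in one round and $N^{-3/4}$ with feedback, up to logarithms.

### 3.2 Private Divide and Conquer

Now allow messages of any length, but require that replacing an entire block changes the probability of any set of its messages by a factor of at most $e^\varepsilon$. This is user-level local privacy. Denote the corresponding minimax risk by $\mathcal E^\varepsilon_R(m,n)$.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $m_*=m\varepsilon^2\ge1$. For all $r>0$, $d\ge1$ and $n$,*
$$\mathcal E_1^\varepsilon(m,n)\approx\Phi(m_*,n)+\Psi(m_*,n),$$
*with constants independent of $\varepsilon$, and one bit per block attains this rate. If $\alpha\le1$ or $\alpha\ge3/2$, the same rate holds for every $R$.*

Kent et al. (2024) found user-level rates for means and densities. Györfi and Kroll (2022) studied private regression with general designs for $n=1$ and $r\le1$. Cai et al. (2024) treated uniform designs when only single observations are protected. Theorem 5 gives the dependence on the block size for arbitrary designs. It differs from that of $mn$ separately protected observations as soon as $\Psi$ dominates.

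## 4 Proofs

We may assume that $N$ is large. A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $A$, its constants can be chosen so that it fails with probability at most $N^{-A}$. In the upper bounds, all statistics and the number of events involved are bounded by powers of $N$, and the estimates are clipped. Such failures and additive errors $N^{-A}$ are therefore harmless, and we omit them.

### 4.1 Proof of Theorem 1

We use the Fisher information method of Barnes et al. (2020). Let $X$ be uniform and $Y\in\{\pm1\}$. Take $f=\sum_{c\le\nu}\theta_c\chi_c$, where $\chi_c$ is a smooth bump of height one in the $c$th of $\nu$ congruent cubes. Here $|\theta_c|\le a$, and $a\le1/2$ is a small multiple of $\nu^{-\alpha}$.

The score vector of a block is centred and has covariance at most $(2n/\nu)I$. Given the earlier messages and the public randomness, let $q_y$ be the probability of message $y$ as a function of the block. By Bessel's inequality, the trace of the Fisher information of the message is at most
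$$\frac{2n}\nu\sum_y\frac{\operatorname{Var}q_y}{\mathbf Eq_y}\le\frac{2^{b+1}n}\nu.\tag{4.1}$$
These conditional informations add over the blocks. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbf E|\hat\theta-\theta|^2\gtrsim\frac{\nu^2}{mn/\nu+\nu/a^2}.$$
The risk is therefore at least a multiple of $\min\{\nu^2/(mn),\nu^{-2\alpha}\}$. Take $\nu\asymp(mn)^{1/(2\alpha+2)}$.

Next let $\theta$ be uniform on $\{\pm a\}^\nu$. The messages carry at most $mb$ bits about $\theta$. If $\nu$ is a large multiple of $mb$, Fano's inequality shows that a constant fraction of the signs is misjudged on average. The risk is then at least a multiple of $a^2\asymp m^{-2\alpha}$. $\square$

### 4.2 Proof of Theorem 2

We first show how to average with one bit per block. Sending binary digits goes back to Luo (2005); see also Cormode and Markov (2021). Lau and Scarlett (2026) give a version of part (a) without logarithms when a variance bound is known. The random rotation in (b) is used by Levy et al. (2021).

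**Lemma 1.** *Let $Z$ be a statistic of a block, with norm and dimension bounded by a power of $N$. Each of the following is achieved w.o.p. in one round, by $M$ blocks sending one bit each.*

*(a) If $Z$ is real and $M\ge CL^3$, then $|\hat Z-\mathbf EZ|\lessapprox(\operatorname{Var}Z/M)^{1/2}$.*

*(b) Suppose $Z\in\mathbb R^J$, $|Z-z_0|\lessapprox\sigma$ w.o.p. for some deterministic $z_0$, and $M\varepsilon^2\ge CJL^3$. Then $|\hat Z-\mathbf EZ|\lessapprox\sigma(J/(M\varepsilon^2))^{1/2}$, and the bits are $\varepsilon$-private.*

*The protocols need not know $\operatorname{Var}Z$, $z_0$ or $\sigma$.*

*Proof.* First let $Z$ be real, and put $z_0=\mathbf EZ$ in case (a). Let the integer $\ell$ be a large multiple of $L$, so that $|Z|\le2^\ell$. Draw a public shift $U$ uniformly from $[2^\ell,5\cdot2^\ell)$. Then $Z+U=\sum_{j=-\ell}^{\ell+2}2^jb_j+O(2^{-\ell})$, with $K=2\ell+3$ binary digits $b_j$.

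With probability at least $0.9$, the point $z_0+U$ is farther than $2^j/(20K)$ from $2^j\mathbb Z$ for all these $j$. Condition on such a shift. Then $b_j$ is constant on the event $|Z-z_0|\le2^j/(20K)$. Let $M'\asymp M/L^2$ blocks report each digit.

In case (a), Chebyshev's inequality gives $\operatorname{Var}(2^jb_j)\le400K^2\operatorname{Var}Z$. Averaging each digit therefore gives the stated accuracy with probability at least $0.9$.

In case (b), the blocks report by randomized response. With probability at least $0.9$, all the means $\mathbf Eb_j$ are estimated within $w=C(L/(M'\varepsilon^2))^{1/2}<1/4$. Round to $0$ or $1$ any estimate within $2w$ of that value. Every error is now at most $3w$. If $2^j$ exceeds a suitable $L^C\sigma$, then $b_j$ is constant w.o.p., and its rounded estimate has negligible error. The total error is thus $\lessapprox\sigma w$.

In both cases, take the median of $CL$ independent repetitions.

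For a vector $Z$, first apply a public uniformly random rotation. By concentration on the sphere and Markov's inequality, w.o.p. the rotation is such that each coordinate of the rotated $Z-z_0$ is $\lessapprox\sigma/\sqrt J$ w.o.p. Apply the scalar result to each coordinate with $M/J$ blocks. $\square$

In the rest of this subsection we use (b) with $\varepsilon=1$. Put
$$k=\big\lfloor\min\{m/L^8,\ (mn)^{1/(2\alpha+2)}\}\big\rfloor .$$
If $k$ is below a fixed constant, then $\Phi\gtrapprox1$ and the zero estimate suffices. Otherwise
$$k^2/(mn)\le k^{-2\alpha}\lessapprox\Phi(m,n).\tag{4.2}$$

**Approximation.** Multiply $f\in\mathcal F^{c_0,r}$ by a smooth cutoff equal to one on $[0,1]^d$, and extend it with period 3. By Jackson's theorem, some combination $g_J$ of the first $J$ sines and cosines is uniformly within $CJ^{-\alpha}$ of this extension. Comparing $g_J$ with $g_l$ shows that the coefficients of $g_J$ satisfy $\sum_{i>l}\theta_i^2\lesssim l^{-2\alpha}$. Hence $\sum_ii^{2\alpha}\theta_i^2\lesssim L$.

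On a cube $Q$ of side $\nu^{-1/d}$, apply this to the rescaled Taylor remainder of $f_\rho$. If $J$ exceeds a fixed constant, we obtain $\beta^*\in\Theta$ such that
$$f_\rho(X)=\langle x,\beta^*\rangle+a(X)\ \text{ on }Q,\qquad |a|\le\delta:=C(\nu J)^{-\alpha}.\tag{4.3}$$
Set $a=0$ outside $Q$.

**The case $\alpha\le1$.** Let $\mathcal G$ consist of the combinations $g$ of the first $k$ sines and cosines with $\|g\|_\infty\le C$ and $\sum_i i^{2\alpha}\theta_i^2\le CL$. Each $g^2$ is a combination of the first $Ck$ such functions. Its coefficients obey the same weighted bound up to a constant, by the Sobolev product inequality $\|g^2\|_{H^r}\lesssim\|g\|_\infty\|g\|_{H^r}$.

For the $i$th function $\phi_i$, $i\le Ck$, assign $m/(CiL)$ blocks to each of the block means of $\phi_i(X)$ and $Y\phi_i(X)$. By Hoeffding's inequality and Lemma 1(b), their expectations are estimated with error $\lessapprox(i/(mn))^{1/2}$. By Cauchy–Schwarz, the criterion $\mathbf E\{g(X)^2-2Yg(X)\}$ is then estimated uniformly on $\mathcal G$ with error
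$$\lessapprox\Big(\frac1{mn}\sum_{i\le Ck}i^{1-2\alpha}\Big)^{1/2}\lessapprox\frac{k^{1-\alpha}}{\sqrt{mn}}\le k^{-2\alpha}.$$
The criterion equals $\|g-f_\rho\|_\rho^2$ up to a term independent of $g$, and $g_k\in\mathcal G$. So the minimizer of the estimated criterion has squared error $\lessapprox k^{-2\alpha}$.

**The case $\alpha>1$.** Write $\bar S_t=\mathbf ES_t$ and $\bar z_t=\mathbf Ez_t$. The next lemma shows that the averaged shrinkage matrices control the prediction norm with no remainder term, whatever the design. Leave-one-out formulas of the kind used here also underlie Mourtada and Rosasco (2022).

**Lemma 2.** *For independent features of norm at most one and every vector $u$,*
$$\langle u,\mathbf EG\,u\rangle\le8\sum_{t\in\mathcal T}t|\bar S_tu|^2+(2+32|\mathcal T|)\langle u,\bar S_1u\rangle .$$

*Proof.* Let $g\in[0,n]$ be an eigenvalue of $G$. If $g\le1$, then $g\le2g/(g+1)$. Otherwise some $t\in\mathcal T$ has $g/2<t\le g$, and then $g\le8tg^2/(g+t)^2$. Thus
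$$G\preceq2S_1+8\sum_{t\in\mathcal T}tS_t^2.\tag{4.4}$$

Fix $t$, put $B=G+tI$, and let $\Delta_l$ be the decrease in $S_t=I-tB^{-1}$ when observation $l$ is deleted. The Sherman–Morrison formula gives
$$\Delta_l=\frac{tB^{-1}x^{(l)}x^{(l)\top}B^{-1}}{1-x^{(l)\top}B^{-1}x^{(l)}}.$$
The denominator is at least $t/(1+t)\ge1/2$. Therefore $0\preceq\Delta_l\preceq(2/t)I$ and $\sum_l\Delta_l\preceq2tB^{-1}GB^{-1}\preceq2S_1$. By the Efron–Stein inequality,
$$\mathbf E|S_tu|^2-|\bar S_tu|^2\le\sum_l\mathbf E|\Delta_lu|^2\le\frac4t\langle u,\bar S_1u\rangle .$$
Now take expectations in (4.4). $\square$

If $k^2\le m/L^7$, choose $\nu=1$ and $J=k$. Otherwise choose $\nu\asymp k^2L^7/m$ and $J\asymp k/\nu$. In both cases $\nu J\asymp k$ and $M\gtrsim J^2L^7$. In the second case $M\asymp J^2L^7$. Fix a cube $Q$, and put
$$A^2=n\rho_X(Q)\delta^2,\qquad\sigma_{it}^2=t^{-1}\min\{1,n/i\}.$$

*Step 1: concentration of the local statistics.* Let $e_i$ be a coordinate vector and $B=G+tI$. Since $G_{ii}\le n/i$ and $t\ge1$,
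$$\langle e_i,B^{-1}GB^{-1}e_i\rangle\le\sigma_{it}^2,\qquad|S_te_i|^2\le n/(it).\tag{4.5}$$
The same bounds hold for $G_0=\mathbf EG$, $B_0=G_0+tI$ and $S_0=B_0^{-1}G_0$.

Put $w=B_0^{-1}e_i=(e_i-S_0e_i)/t$. Then $\langle w,G_0w\rangle\le\sigma_{it}^2$. The two expressions for $w$ give $|\langle x,w\rangle|\le t^{-1}\min\{1,2\sqrt{n/i}\}\le2\sigma_{it}$. We have
$$(S_t-S_0)e_i=tB^{-1}(G-G_0)w,\qquad\|tB^{-1}\|\le1.$$
The vector $(G-G_0)w$ is a sum of independent centred vectors of norm at most $4\sigma_{it}$ and total variance at most $\sigma_{it}^2$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives $|(S_t-S_0)e_i|\lessapprox\sigma_{it}$ w.o.p.

Next, by (4.3),
$$(z_t)_i=\langle S_te_i,\beta^*\rangle+\sum_l\langle B^{-1}e_i,x^{(l)}\rangle\{Y_l-f_\rho(X_l)+a(X_l)\}.$$
The squared weights in this sum add up to at most $\sigma_{it}^2$, by (4.5). Apply Hoeffding's inequality to the noise, conditionally on the inputs. Apply Cauchy–Schwarz to the terms $a(X_l)$, noting that $\sum_la(X_l)^2\lessapprox1+A^2$ w.o.p. We find that w.o.p.
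$$|(z_t)_i-\langle S_0e_i,\beta^*\rangle|\lessapprox(1+A)\sigma_{it}.$$

*Step 2: transmission.* Cut row $i$ of $S_t$ into dyadic pieces, with column indices in $[2^j,2^{j+1})$. For each $t$ and $i$, assign $M/(CiL^3)$ blocks to each piece and to $(z_t)_i$. This uses at most $M$ blocks, and Lemma 1(b) applies because $M\gtrsim J^2L^7$.

Piece $j$ is estimated with error $\lessapprox\sigma_{it}(2^ji/M)^{1/2}$. The matching piece of any $\beta\in\Theta$ has norm $\lessapprox2^{j(1/2-\alpha)}$. Since $\alpha>1$, summing over $j$ gives, uniformly on $\Theta$,
$$|((\hat S_t-\bar S_t)\beta)_i|+|(\hat z_t-\bar z_t)_i|\lessapprox(1+A)\Big(\frac{\min\{i,n\}}{tM}\Big)^{1/2}.$$
Put $W^2=\sum_{i\le J}i^{1-2\alpha}\min\{i,n\}$. It follows that, uniformly on $\Theta$,
$$\begin{aligned}\sum_tt\,|(\hat S_t-\bar S_t)\beta-(\hat z_t-\bar z_t)|^2&\lessapprox(1+A^2)J^2/M,\\ |\langle\beta,(\hat S_1-\bar S_1)\beta-2(\hat z_1-\bar z_1)\rangle|&\lessapprox(1+A)W/\sqrt M.\end{aligned}\tag{4.6}$$

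*Step 3: synthesization.* We have $\bar z_t=\bar S_t\beta^*+v_t$, where $v_t=\mathbf E\{B^{-1}\sum_lx^{(l)}a(X_l)\}$. Since $B^{-1}GB^{-1}\preceq S_t/t$ and $\mathbf E\sum_la(X_l)^2\le A^2$, Cauchy–Schwarz gives
$$t|v_t|^2\le A^2,\qquad\langle u,v_1\rangle^2\le A^2\langle u,\bar S_1u\rangle\quad\text{for all }u.$$

With exact means, the criterion (2.1) at $\beta^*+u$ equals, up to an additive constant,
$$\sum_tt|\bar S_tu-v_t|^2+\langle u,\bar S_1u\rangle-2\langle u,v_1\rangle .$$
Compare the values of (2.1) at $\hat\beta$ and at $\beta^*$, using (4.6) and $W^2\le J^2\le M$. For $u=\hat\beta-\beta^*$ this gives
$$\sum_tt|\bar S_tu|^2+\langle u,\bar S_1u\rangle\lessapprox A^2+J^2/M+W/\sqrt M.$$
Apply Lemma 2, divide by $n$ and sum over the cubes:
$$\|\hat f-f_\rho\|_\rho^2\lessapprox\delta^2+\frac{\nu J^2}{Mn}+\frac{\nu W}{n\sqrt M}.$$

The first two terms are $\lessapprox\Phi$, by (4.2). If $\nu>1$, then $W/\sqrt M\le1\lessapprox J^2/M$, so the second term absorbs the third. If $\nu=1$, then $W^2\lessapprox n^{\max\{3-2\alpha,0\}}$, so the third term is $\lessapprox\Psi$. $\square$

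### 4.3 Proof of Theorem 3

**Step 1: reduction to signs.** Take $\nu\le n$ disjoint cubes of side $\asymp\nu^{-1/d}$ and a point $x_0$ outside them. Give each cube mass $1/(2nL^2)$, and put the remaining mass on $(x_0,0)$. The conditional law in cube $c$ will depend on a random nuisance parameter and on a uniform sign $\theta_c$. All these are independent, and $\rho_X$ will not depend on the signs.

Fix a one-round protocol. Give each block a Poisson$(nL^2)$ sample instead of $n$ observations. The block empties any cube holding more than $L$ points. It then runs the protocol on $n$ randomly chosen remaining points, or on a fixed default input if fewer remain. This changes the joint law of the messages by $o(1)$ in total variation.

Given the parameters, the contents $W_1,\dots,W_\nu$ of the cubes are now independent, and each has a Poisson$(1/2)$ number of points. The count at $x_0$ has a parameter-free law, and we treat it as private randomness.

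Fix the public randomness and reveal the nuisance parameters to the centre. Let $\theta^c$ be $\theta$ with sign $c$ reversed. Let $\mathcal H$ be the sum, over blocks and over $c$, of the expected squared Hellinger distance between the laws of the block's message under $\theta$ and $\theta^c$.

Squared Hellinger distance is subadditive over independent messages and dominates squared total variation. So if $\mathcal H\le\nu/100$, the total variation between the joint message laws under $\theta$ and $\theta^c$ is at most $1/10$ on average. Suppose that in each cube, with probability at least $1/2$, the two possible regression functions are at distance at least $\varrho$ in $L^2$ of the conditional input law. Assouad's lemma then yields
$$\mathcal H\le\nu/100\quad\Longrightarrow\quad\text{Bayes risk}\gtrapprox\nu\varrho^2/n.\tag{4.7}$$

**Step 2: random surfaces.** Let $s=d-1$. The nuisance parameter of a cube is the Gaussian power series
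$$\psi(u)=\sum_{\iota\in\mathbb N_0^s}\xi_\iota u^\iota,\qquad u\in(-1,1)^s,$$
with independent standard normal coefficients. Fix $0<\tau\le1$. Let $P_{\psi,t}$ be the law of a Poisson$(1/2)$ number of independent triples $(U_i,Y_i,Z_i)$, where $U_i$ is uniform on $[-\frac12,\frac12]^s$, $Y_i$ is an independent uniform sign, and
$$Z_i=\psi(U_i)+tY_i+\tau V_i,\qquad V_i\sim N(0,1)\text{ independently}.$$
Cube $c$ uses $t=\theta_c\gamma$, where
$$\gamma=a\tau^2,\qquad a=\nu^{-\alpha}L^{-3}.$$
In our choices, $1/\tau$ and $1/\gamma$ are bounded by powers of $N$. The law of $(U_i,Z_i)$ does not depend on $\theta_c$, and
$$\mathbf E\{Y_i\mid U_i=u,Z_i=z\}=\tanh\{\theta_ca(z-\psi(u))\}.\tag{4.8}$$
Hence $\varrho^2\asymp a^2\tau^2=a\gamma$.

To obtain admissible laws, condition each $\psi$ on having $C^{\lceil r\rceil}$ norm at most $L$ on $[-\frac23,\frac23]^s$. Also condition each observation on $|Z_i-\psi(U_i)|\le L$, which preserves (4.8). Identify the cube with $[-\frac23,\frac23]^d$ and let the input be $(U_i,Z_i/(4L))\in[-\frac12,\frac12]^d$. Multiply (4.8) by a smooth cutoff equal to one on this inner cube. The resulting regression function has Hölder norm $\lesssim\nu^\alpha aL=L^{-2}$, so it lies in $\mathcal F^{c_0,r}$.

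Each conditioning event fails with probability $O(e^{-cL^2})$, by Gaussian concentration. Dropping the conditioning thus changes the average total variation in Step 1 by $o(1)$. We extend the message rules arbitrarily to all triples and bound $\mathcal H$ in the unconditioned model.

**Step 3: the cost of a shift.** For a list $\mathbf u=(u_1,\dots,u_k)$, let $\Sigma_{\mathbf u}$ be the covariance matrix of $(\psi(u_i)+\tau V_i)_{i\le k}$, with $\psi$ random. Put
$$\Lambda(\mathbf u)=1+\max_{y\in[-1,1]^k}(y^\top\Sigma_{\mathbf u}^{-1}y)^{1/2}.$$
This quantity cannot decrease when points are added. We claim that
$$\Lambda(\mathbf u)\le1+\min\Big\{\frac{\sqrt k}\tau,\ \sum_i\prod_{j\ne i}\frac C{|u_i-u_j|}\Big\}.\tag{4.9}$$

Indeed, $\Sigma_{\mathbf u}=TT^\top+\tau^2I$, where $T$ maps the coefficients of a series to its values at $\mathbf u$. This gives the first bound. It also gives $y^\top\Sigma_{\mathbf u}^{-1}y\le|v|^2$ whenever $y=Tv$. For the second bound, interpolate $y$ by the polynomial
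$$\sum_iy_i\prod_{j\ne i}\frac{\langle u-u_j,u_i-u_j\rangle}{|u_i-u_j|^2},$$
and use that the $\ell^1$ norm of the coefficients is submultiplicative.

Let $\mathbf U,\mathbf U'$ be two independent Poisson lists of uniform points. Put $\Lambda_2=\Lambda(\mathbf U,\mathbf U')$ and $\mu_j=\mathbf E\Lambda_2^j$. For $0<p<s$ we have $\sup_u\mathbf E|u-U_1|^{-p}<\infty$. So, given $k$ points, the second bound in (4.9) has $p$th moment at most $C^{k+1}$, which is summable against the Poisson weights. Consequently
$$\mu_8\lesssim1\ \text{ if }s\ge9,\qquad\mu_4\lesssim\tau^{p-4}\ \text{ if }0<p<s,\ p\le4.\tag{4.10}$$

**Step 4: one cube.** Fix $\zeta=N^{-10}$. For a function $h$ of the contents of a cube, put
$$\Delta_\psi(h)=P_{\psi,\gamma}h-P_{\psi,-\gamma}h,\qquad P_\psi^+=P_{\psi,\gamma}+P_{\psi,-\gamma},\qquad[h]=\mathbf E_\psi P^+_\psi h^2+\zeta.$$

**Lemma 3.** *Suppose that $h$ does not depend on $\psi$, that $|h|\le1$, and that $h$ vanishes when there are more than $L$ points. Then*
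$$\mathbf E_\psi\Delta_\psi(h)^2\lessapprox\gamma^2\mu_4^{1/2}[h].\tag{4.11}$$
*Moreover, there is a function $\Gamma(\psi)\ge0$ such that*
$$\Delta_\psi(h^2)^2\lessapprox\gamma^2(\mu_4^{1/2}+\Gamma)\,P^+_\psi h^2,\qquad\mathbf E\Gamma^2\lessapprox\min\{\mu_4,\ \mu_8^{1/2}[h]\}.\tag{4.12}$$

A function chosen with knowledge of $\psi$ can have $\Delta_\psi(h)\asymp\gamma/\tau$. The gain in (4.11) is a smoothing effect like that of the Radon transform. Inequality (4.12) will control rare messages. It adapts Glaeser's (1963) inequality for nonnegative functions.

*Proof.* Let $|g|\le1$, and suppose $g$ vanishes unless there are at most $L$ points and $\Lambda(\mathbf U)\le\Lambda_0$. Put $H(t)=P_{\psi,t}g$. This function is smooth in $t$, with derivatives bounded uniformly in $\psi$. We first show that, for $j=1,2$ and $|t|,\gamma\le4/(\Lambda_0L)$,
$$\mathbf E_\psi H^{(j)}(t)^2\lessapprox\min\{\mu_{2j},\ \mu_{4j}^{1/2}[g]\}.\tag{4.13}$$

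Let $W\sim P_{\psi,t}$ and $W'\sim P_{\psi,t'}$ be independent given $\psi$. The left side of (4.13) equals $\partial_t^j\partial_{t'}^j\mathbf E\{g(W)g(W')\}$ at $t'=t$.

Condition on $(\mathbf U,\mathbf Y,\mathbf U',\mathbf Y')$ and integrate out $\psi$. Then $(\mathbf Z,\mathbf Z')$ is Gaussian with mean $(t\mathbf Y,t'\mathbf Y')$ and covariance $\Sigma_{(\mathbf U,\mathbf U')}$. The differentiation multiplies its density by a Wick product of $2j$ centred Gaussian variables, each of standard deviation at most $\Lambda_2$. The $q$th moment norm of this product is $\lesssim q^j\Lambda_2^{2j}$.

Let $v_t=\mathbf E\{g(W)^2\mid\mathbf U,\mathbf Y\}$, and define $v'_t$ likewise. Note that
$$y^{1-1/L}\lesssim y+\zeta\qquad(0\le y\le1).\tag{4.14}$$
Use Hölder's inequality with $q=L$, then $|g|\le1$, Cauchy–Schwarz and (4.14). The conditional derivative is at most
$$CL^j\Lambda_2^{2j}(v_t+\zeta)^{1/2}(v_t'+\zeta)^{1/2}.$$

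If $\Lambda(\mathbf U)>\Lambda_0$, then $v_t=0$. Otherwise, the conditional Gaussian likelihood ratio of shift $t$ to shift $\gamma$ has $L$th moment norm at most $\exp\{L(t-\gamma)^2\Lambda_0^2/2\}\lesssim1$. Hölder's inequality and (4.14) then give $v_t\lesssim v_\gamma+\zeta$.

Now average over the lists. The bound $v_\gamma\le1$ gives the first term in (4.13). Cauchy–Schwarz and the independence of $v_\gamma$ and $v'_\gamma$ give the second.

On the support of $h$ we have $\Lambda(\mathbf U)\le2\sqrt L/\tau$, and $\gamma\le\tau/L^3$. So (4.13) applies to $g=h$ throughout $[-\gamma,\gamma]$. Since $\Delta_\psi(h)^2\le2\gamma\int_{-\gamma}^\gamma H'(t)^2dt$, this proves (4.11).

For (4.12), split $h^2$ into the $O(L)$ pieces $g_l=h^2\mathbf 1\{2^l\le\Lambda(\mathbf U)<2^{l+1}\}$, where $1\le2^l\le2\sqrt L/\tau$. Put
$$H_l(t)=P_{\psi,t}g_l,\qquad t_l=2^{-l}/L\ge\gamma,\qquad\Gamma_l^2=\int_{-2t_l}^{2t_l}\frac{H_l''(t)^2}{|t|+\gamma}\,dt.$$
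Since $g_l^2\le h^2$, (4.13) shows that $\Gamma=\sum_l\Gamma_l$ satisfies the moment bound in (4.12).

Let $E_l=H_l(\gamma)+H_l(-\gamma)$ and $\omega=\Delta_\psi(g_l)/(2\gamma)$. The number $\omega$ is a value of $H_l'$ on $[-\gamma,\gamma]$. For $\eta\in[\gamma,t_l]$, Cauchy–Schwarz gives $\int_{-2\eta}^{2\eta}|H_l''|\le3\eta\Gamma_l$. Therefore
$$0\le H_l(\gamma\pm\eta)\le E_l\pm\eta\omega+3\eta^2\Gamma_l,\qquad\text{so}\qquad|\omega|\le E_l/\eta+3\eta\Gamma_l.$$
If $E_l\le\gamma^2\Gamma_l$, use instead the trivial bound $\Delta_\psi(g_l)^2\le E_l^2$. Otherwise take $\eta=\min\{t_l,(E_l/\Gamma_l)^{1/2}\}$. In either case
$$\Delta_\psi(g_l)^2\le64\gamma^2E_l(\Gamma_l+E_l/t_l^2).$$
Finally, $E_l\le2\mathbf P\{\Lambda(\mathbf U)\ge2^l\}\le2\cdot4^{-l}\mu_4^{1/2}$, so $E_l/t_l^2\lessapprox\mu_4^{1/2}$. Summing over $l$ proves (4.12). $\square$

**Step 5: all cubes at once.** A block may have data in many cubes. We show that its message still carries only about one cube's worth of information.

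Fix a block and a value of its message. Let $q(W_1,\dots,W_\nu)\in[0,1]$ be the conditional probability of that value. Since there is only one round, the function $q$ does not depend on the parameters. Given the parameters, let $F=\mathbf Eq$, let $F^c$ be the same quantity under $\theta^c$, and let $P_c$ be the law of $W_c$. Put
$$q_c(w)=\mathbf E\{q\mid W_c=w\},\qquad h_c=\sqrt{q_c}-\sqrt{q_c(\varnothing)}.$$
These functions depend only on the parameters of the other cubes. By the emptying rule of Step 1, $h_c$ vanishes when there are more than $L$ points. So Lemma 3 applies to $h_c$, conditionally on the other cubes' parameters. It yields a variable $\Gamma_c$ that does not depend on $\theta_c$.

A cube is empty with probability greater than $1/2$. Hence $q_c(\varnothing)\le2F$ and $P_ch_c^2\le3\operatorname{Var}\sqrt{q_c}$. Write $\operatorname{Ent}g=\mathbf Eg\log g-\mathbf Eg\log\mathbf Eg$. Jensen's inequality gives $\operatorname{Var}\sqrt g\le\operatorname{Ent}g$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore
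$$\sum_cP_ch_c^2\le3\sum_c\operatorname{Ent}q_c\le3\operatorname{Ent}q\le3F\log(1/F).\tag{4.15}$$
In particular, $\sum_c\mathbf E[h_c]\lesssim1$, where $[h_c]$ is the quantity defined in Step 4.

Since $q_c=q_c(\varnothing)+2\sqrt{q_c(\varnothing)}\,h_c+h_c^2$,
$$(\sqrt F-\sqrt{F^c})^2\le\zeta+\frac{2(F-F^c)^2}{F+F^c+\zeta}\lesssim\zeta+\Delta_{\psi_c}(h_c)^2+\frac{\Delta_{\psi_c}(h_c^2)^2}{F+F^c+\zeta}.$$
Sum over $c$ and average over the parameters. By (4.11), the middle terms contribute $\lessapprox\gamma^2\mu_4^{1/2}$.

For the last terms, apply (4.12). The two halves of $P^+_{\psi_c}h_c^2$ contribute equally, by the symmetry $\theta\leftrightarrow\theta^c$. By (4.15) and $F\log(1/F)\lesssim L(F+\zeta)$, these terms contribute
$$\lessapprox\gamma^2\,\mathbf E\sum_c(\mu_4^{1/2}+\Gamma_c)\frac{P_ch_c^2}{F+\zeta}\lessapprox\gamma^2\big(\mu_4^{1/2}+\mathbf E\max_c\Gamma_c\big).$$
Moreover $(\mathbf E\max_c\Gamma_c)^2\le\sum_c\mathbf E\Gamma_c^2\lessapprox\min\{\nu\mu_4,\mu_8^{1/2}\}$. Sum over the $2^b$ message values and the $m$ blocks, and use (4.10). Apart from the negligible term $O(2^bm\nu\zeta)$,
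$$\mathcal H\lessapprox2^bm\gamma^2\ \text{ if }d\ge10,\qquad\mathcal H\lessapprox2^bm\gamma^2\tau^{(p-4)/2}\ \text{ if }\nu=1.\tag{4.16}$$

**Step 6: choice of parameters.** For (ii), take $\nu=1$ and $\tau^2=L^{-C}m^{-4/(4+p)}$ with $C$ large. Since $\gamma\le\tau^2$, (4.16) gives $\mathcal H\le1/100$, and (4.7) gives the claim.

For (i), take any integer $1\le\nu\le\min\{n,m^{1/(2\alpha+1)}\}$ and $\gamma=L^{-C}(\nu/m)^{1/2}$. For large $C$ we have $\tau^2=\gamma/a\le1$ and $\mathcal H\le\nu/100$. Thus (4.7) gives
$$\mathcal E_1(m,n)\gtrapprox\frac{\nu a\gamma}n\gtrapprox\frac{\nu^{3/2-\alpha}}{n\sqrt m}.\tag{4.17}$$
If $\alpha\ge3/2$, take $\nu=1$. If $1<\alpha<3/2$ and $n\le m^{1/(2\alpha+1)}$, take $\nu=n$. In both cases the right side of (4.17) is $\Psi$. In all remaining cases $\Psi\le N^{-\alpha/(\alpha+1)}\le\Phi$. Theorems 1 and 2 complete the proof. $\square$

### 4.4 Proof of Theorem 4

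By Theorem 1 it suffices to analyse Algorithm 2. Take $\nu\asymp k$, with $k$ as in Section 4.2. Each cube receives $M\approx m/\nu$ blocks per round, and $M\gtrsim L^7$.

Fix a cube $Q$ and put $\Sigma=\mathbf Exx^\top$. By Taylor's theorem, $f_\rho=\langle x,\beta^*\rangle+a$ on $Q$, with $|\beta^*|\le C$ and $|a|\le\delta\asymp\nu^{-\alpha}$. Let $\eta^2=L^C/(Mn)$ with $C$ large. Since $k\le\sqrt N$, we have $\eta\le1/6$ for large $N$. After $j$ whitening rounds, $\lambda=(6\eta)^{2-2^{1-j}}\ge36\eta^2$.

We claim that w.o.p., at every stage,
$$\Sigma+\lambda I\preceq B\preceq3(\Sigma+\lambda I).\tag{4.18}$$
(If $B\succeq\lambda I$ ever fails, the centre outputs zero.) The claim holds initially. Assume it at some stage and put $z=B^{-1/2}x$. Then $\mathbf Ezz^\top\preceq I$ and $|z|^2\le1/\lambda$, so $\mathbf E|z|^4\lesssim1/\lambda$. Lemma 1(a), applied entrywise to block means, estimates $\mathbf Ezz^\top$ within $\eta/\sqrt\lambda\le1/6$ in operator norm. With $\lambda'=6\eta\sqrt\lambda$, this gives
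$$\pm(\hat\Sigma-\Sigma)\preceq\frac{3\eta}{\sqrt\lambda}(\Sigma+\lambda I)\preceq\tfrac12(\Sigma+\lambda'I).$$
So $2\hat\Sigma+2\lambda'I$ satisfies (4.18) with $\lambda'$. After $\lceil\log_2L\rceil$ rounds we have $\lambda\asymp\eta^2$, because $\eta\ge N^{-1/2}$.

In the last round, the entries of $zx^\top$ and $zY$ have bounded second moments, so their means are estimated within $O(\eta)$. For $u=\beta-\beta^*$,
$$\mathbf E\{z(\langle x,\beta\rangle-Y)\}=B^{-1/2}\Sigma u-\mathbf Eza,\qquad|\mathbf Eza|\le\delta\rho_X(Q)^{1/2}.$$
The minimizer therefore satisfies $|B^{-1/2}\Sigma u|^2\lesssim\eta^2+\delta^2\rho_X(Q)$. Now
$$\Sigma\preceq\Sigma(\Sigma+\lambda I)^{-1}\Sigma+\lambda I\preceq3\Sigma B^{-1}\Sigma+\lambda I,$$
and $|u|\lesssim1$, so the same bound holds for $\langle u,\Sigma u\rangle$. Summing over the cubes and using (4.2), the risk is $\lesssim\delta^2+\nu\eta^2\lessapprox k^{-2\alpha}+k^2/N\lessapprox\Phi$. $\square$

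### 4.5 Proof of Theorem 5

Section 4.2 uses only Lemma 1(b). Choosing its parameters with $m_*$ in place of $m$, and using $\varepsilon^{-2}$ times as many blocks for each statistic, proves the upper bound.

For the lower bounds, let $q_y$ be the density of a message relative to its law at one fixed input. Then $q_y\in[e^{-\varepsilon},e^\varepsilon]$. The sum in (4.1) becomes an integral of size $O(\varepsilon^2)$, and each message carries $O(\varepsilon^2)$ bits of information. So Section 4.1 gives the lower bound $\Phi(m_*,n)$ for every $R$.

For $\Psi$, use Step 1 of Section 4.3, which preserves privacy. In cube $c$ choose the centre $x_c$ of a smooth bump and a point $x_c'$ where the bump vanishes. Let $a\le1$ be a small multiple of $\nu^{-\alpha}$, and let $0<w\le1/2$. The nuisance parameter declares the cube *heavy* or *light* with equal probabilities. The observations $(x_c,1)$, $(x_c,-1)$ and $(x'_c,0)$ have conditional probabilities
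$$\big(\tfrac14,\tfrac14,\tfrac12\big)\ \text{ if heavy},\qquad\Big(\frac{w(1+\theta_ca)}2,\frac{w(1-\theta_ca)}2,1-w\Big)\ \text{ if light}.$$
The regression function is admissible, and $\varrho^2\asymp wa^2$ in light cubes.

Let $P^0$ and $P^\pm$ be the heavy and light laws of $W_c$. Given $k$ points, $dP^\pm/dP^0$ is a product of $k$ factors. Each is at most 2 and changes by at most $4wa$ with the sign. Summing against the Poisson weights gives $\int(dP^+-dP^-)^2/dP^0\lesssim(wa)^2$. Hence
$$(P^+g-P^-g)^2\lesssim(wa)^2\operatorname{Var}_{P^0}g\quad\text{for every bounded }g.$$

Define $F$, $F^c$ and $q_c$ from $q=q_y$ as in Step 5. The function $q_c$ does not depend on whether cube $c$ is heavy, so $\mathbf E\operatorname{Var}_{P^0}q_c\le2\,\mathbf E\operatorname{Var}_{P_c}q_c$. By independence of the cubes,
$$\sum_c\mathbf E(F-F^c)^2\lesssim(wa)^2\,\mathbf E\sum_c\operatorname{Var}_{P_c}q_c\le(wa)^2\,\mathbf E\operatorname{Var}q\lesssim(wa\varepsilon)^2.$$
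Since $F\ge e^{-1}$, we obtain $\mathcal H\lesssim m_*(wa)^2$. For $\nu\le\min\{n,m_*^{1/(2\alpha+1)}\}$, we may take $wa$ to be a small multiple of $(\nu/m_*)^{1/2}$. Then (4.7) yields (4.17) with $m_*$ in place of $m$, and Step 6 finishes the one-round bound.

Finally, allow interaction. Put mass $\pi=c/(n\sqrt{m_*})$ at one point, where $Y$ equals a small constant of unknown sign. Put the remaining mass at another point, where $Y=0$. The two block laws are within $n\pi$ in total variation. So each private message contributes conditional relative entropy $O(\varepsilon^2n^2\pi^2)$, as in Duchi et al. (2018). The total is $O(c^2)$, and for small $c$ the two-point bound gives risk $\gtrsim\pi$. This is of order $\Psi(m_*,n)$ when $\alpha\ge3/2$, while $\Psi=0$ when $\alpha\le1$. $\square$

## 5 Conclusion

With bounded messages, an unknown design costs at most logarithmic factors if $r\le d$ or if the centre can give feedback. For $r>d\ge10$ and a single round, it forces the restriction (2.2) on every algorithm. Corrected AVM attains the minimax rate on both sides of that restriction.

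Three questions remain open. First, under a bit budget with $r>d$, our bounds need not match when $d\le5$, or when $6\le d\le9$ and $r<3d/2$. The answer may be different in the lowest dimensions. Second, our obstruction gives nothing once $b$ is a large multiple of $\log N$, since a block can then send an observation at full precision. We have not determined the transition at $b\asymp\log N$, nor the least number of rounds that attains $\Phi$. Third, the protocols use the value of $r$, and we have not optimized the logarithmic factors.
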